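# Sharp Convergence Thresholds for Tikhonov Parameter Choice Based on Predictive Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine when the predictive risk optimization (PRO) rule of Benvenuto and Jin is a convergent regularization method, for injective Hilbert–Schmidt operators and Gaussian white noise. Given the signal-to-noise ratio, PRO converges if the singular values satisfy $s_j=O(1/j)$. Below any monotone bound that is not $O(1/j)$, we construct an operator on which it diverges along a sequence of noise levels, for every nonzero solution. Along a sequence of spectral truncations of this operator, PRO and its iterative variant fail to converge at every fixed signal-to-noise ratio. We then give a necessary and sufficient spectral condition for the existence of a Tikhonov parameter choice that is both order optimal for prediction and convergent, at each solution with source exponent $\mu$. It holds for all operators with $s_j=O(j^{-a})$, $a>1/2$, exactly when $\mu\ge 1/(8a-2)$. Below this threshold, we find the exact worst-case order of the predictive accuracy that must be given up to keep the reconstruction error bounded.

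## 1 Introduction

In this work, we consider Tikhonov regularization [4] of a linear inverse problem with Gaussian white noise. Many parameter choice rules aim at the predictive risk, i.e., the mean squared error in the data space. The unbiased predictive risk estimator (UPRE) and generalized cross validation (GCV) minimize estimates of this risk. Benvenuto and Jin [1] proposed to minimize a lower bound instead, whose minimizer is determined by the operator and the signal-to-noise ratio (SNR). They called the rule PRO and gave an iterative variant, I-PRO, for unknown noise level. In their small-sample simulations, both were much more stable than UPRE and GCV. They left the regularizing property and convergence rates open.

Behind this problem lies the older question of whether a parameter that predicts well also reconstructs well. Wahba and Wang [12] and Lukas [10] studied it for spectra that follow a power law. Kneip [6] proved that UPRE is nearly optimal for prediction. Li and Werner [8] derived order optimal reconstruction rates from his result, under regularity assumptions on the eigenvalue counting function that go back to [2]. Blanchard, Hoffmann and Reiß [3] made a related transfer for early stopping. Kindermann and Raik [5] treated the minimizer of the predictive error under a deterministic noise condition, and Lucka et al. [9] studied failures caused by the fluctuations of risk estimators. The positive results in these works rest on sufficient conditions. We know of no necessary and sufficient one, and of no convergence analysis of PRO.

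We answer both questions for injective Hilbert–Schmidt operators. First, PRO with known SNR converges whenever $s_j=O(1/j)$, and no weaker monotone upper bound suffices (Theorem 1). For integral equations on an interval, the critical Hölder exponent of the kernel is $1/2$ (Corollary 1). On truncations of the counterexample, PRO and I-PRO have the same nonzero limiting error at fixed SNR (Theorem 2). We also find the exact worst-case rate of PRO under a polynomial bound on the singular values and a Hölder source condition (Theorem 3).

Second, one might hope to improve PRO by tightening its lower bound until the predictive risk is nearly minimized. We characterize the operators for which this is compatible with convergence (Theorem 4). For every other operator there is a solution at which all such Tikhonov rules diverge, even rules that know the solution. Without a source condition, no upper bound on the singular values excludes this (Theorem 5). So there are problems on which PRO converges while every order optimal predictor diverges. Theorem 6 quantifies the conflict. The counterexamples have clustered spectra, and the divergence does not occur under a two-sided power law.

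Section 2 gives the setting and two lemmas. Section 3 treats PRO, Section 4 treats rules with nearly minimal predictive risk, and Section 5 compares the thresholds.

## 2 Background and motivation

Let $A$ be an injective Hilbert–Schmidt operator between real Hilbert spaces. Its singular values are $s_1\ge s_2\ge\dots>0$, its right singular vectors are $v_j$, and $\lambda_j=s_j^2$. Throughout, the solution $f=\sum_j f_jv_j$ is nonzero, $g=Af$ and $\rho=\|g\|$. The data $y=g+\eta$ have singular coefficients
$$y_j=s_jf_j+\sigma z_j,$$
where the $z_j$ are independent standard Gaussian variables. Put $R_\alpha=(A^*A+\alpha I)^{-1}A^*$, $X_\alpha=AR_\alpha$ and $f^\eta_\alpha=R_\alpha y$.

The predictive risk and the reconstruction risk are
$$p(\alpha)=\mathbb E\|Af^\eta_\alpha-g\|^2=B(\alpha)+\sigma^2D(\alpha),\qquad e(\alpha)=\mathbb E\|f^\eta_\alpha-f\|^2=b(\alpha)+\sigma^2W(\alpha),$$
where
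$$B=\sum_j\frac{\alpha^2\lambda_jf_j^2}{(\lambda_j+\alpha)^2},\quad D=\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^2},\quad b=\sum_j\frac{\alpha^2f_j^2}{(\lambda_j+\alpha)^2},\quad W=\sum_j\frac{\lambda_j}{(\lambda_j+\alpha)^2}.$$
We also need $S=-D'/2=\sum_jS_j$, where $S_j(\alpha)=\lambda_j^2/(\lambda_j+\alpha)^3$.

We use the following facts without further comment.

- The functions $B$, $b$, $\alpha^2D$ and $\alpha^2W$ increase in $\alpha$.
- The functions $D$, $W$, $S$ and $B/\alpha^2$ decrease, and so do $\|R_\alpha\eta\|$ and $\|X_\alpha\eta\|$ for each noise realization.
- As $\alpha\to0$, dominated convergence gives $B,b,\alpha^2W\to0$. If $A$ has infinite rank, then $D,S\to\infty$.
- We have $b\le\|f\|^2$, and $D(\alpha)\ge1/4$ for $\alpha\le\lambda_1$.

Since $\operatorname{Var}z_j^2=2$ and $\lambda/(\lambda+\alpha)^2\le1/(4\alpha)$,
$$\operatorname{Var}\|X_\alpha\eta\|^2\le2\sigma^4D(\alpha),\qquad \operatorname{Var}\|R_\alpha\eta\|^2\le\frac{\sigma^4W(\alpha)}{2\alpha}.\tag{1}$$

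The PRO parameter $\alpha^*$ minimizes over $\alpha>0$ the lower bound
$$T(\alpha)=\frac{\rho^2\alpha^2}{(\lambda_1+\alpha)^2}+\sigma^2D(\alpha)\le p(\alpha).$$
The analysis in [1] restricts $\alpha$ to $[0,\lambda_1/2]$, which makes no difference for small $\sigma$. We write $\alpha_p$ for any minimizer of $p$. Both parameters are controlled by
$$\Phi(\alpha)=\frac{\alpha}{(\lambda_1+\alpha)^3S(\alpha)}.$$

**Lemma 1.** *The function $\Phi$ is an increasing bijection of $(0,\infty)$, and $\Phi(\alpha)\le\alpha/\lambda_1^2$. The minimizers $\alpha^*$ and $\alpha_p$ exist, $\alpha^*$ is unique, and*
$$\Phi(\alpha^*)=\frac{\sigma^2}{\lambda_1\rho^2},\qquad\Phi(\alpha_p)\le\frac{\sigma^2}{\|A^*g\|^2}.\tag{2}$$
*In particular, both tend to zero with $\sigma$.*

*Proof.* The denominator of $\Phi$ equals $\sum_j\lambda_j^2\big(\frac{\lambda_1+\alpha}{\lambda_j+\alpha}\big)^3$. It is continuous, nonincreasing and at least $\lambda_1^2$, which gives the claims about $\Phi$. Those about $\alpha^*$ follow from $T'=2S(\lambda_1\rho^2\Phi-\sigma^2)$. Finally,
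$$p'=2\alpha\sum_jS_jf_j^2-2\sigma^2S,\tag{3}$$
so that
$$2S(\|A^*g\|^2\Phi-\sigma^2)\le p'\le2S(\alpha\|f\|^2-\sigma^2).$$
Thus $p$ decreases near zero and increases once $\Phi>\sigma^2/\|A^*g\|^2$. ∎

The parameter $\alpha^*$ is determined by $S$, while the propagated noise is determined by $W$. Eigenvalues far below $\alpha$ enter $S$ quadratically but enter $W$ linearly. A large cluster of them can therefore ruin the reconstruction and hardly affect the parameter. The next interpolation inequality limits this effect.

**Lemma 2.** *Let $s_j\le C_0j^{-a}$ with $a>1/2$, and put $\theta=\frac{2a-1}{4a-1}$. There is $C=C(a,C_0)$ such that $\sum_jx_j\le C(\sum_jx_j^2)^\theta$ whenever $0\le x_j\le\lambda_j$. In particular,*
$$\alpha^2W(\alpha)\le C\big(\alpha^3S(\alpha)\big)^\theta\le C\big(\alpha^2D(\alpha)\big)^\theta.\tag{4}$$

*Proof.* Let $q=\sum_jx_j^2$, which we may assume positive. It is bounded above in terms of $a$ and $C_0$. For each integer $N\ge1$, the Cauchy–Schwarz inequality gives
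$$\sum_jx_j\le\sqrt{Nq}+CN^{1-2a}.$$
Choose $N=\lceil q^{-1/(4a-1)}\rceil$. To get (4), take $x_j=\alpha^2\lambda_j/(\lambda_j+\alpha)^2$, for which $\sum_jx_j^2\le\alpha^3S\le\alpha^2D$. ∎

We call a positive, nonincreasing, square summable sequence $\omega=(\omega_j)$ an *envelope*. The class $\mathcal A(\omega)$ consists of the injective operators of infinite rank with $s_j\le\omega_j$ for all $j$. Almost sure statements along a sequence of noise levels will follow from the Borel–Cantelli lemma, so they hold under any coupling of the noises.

## 3 Regularizing property of PRO

### 3.1 The convergence threshold

We say that PRO is *regularizing* for $A$ if $e(\alpha^*)\to0$ as $\sigma\to0$, for every $f\ne0$.

**Proposition 1.** *For any $f\neq0$, we have $e(\alpha^*)\to0$ as $\sigma\to0$ if and only if $\alpha W(\alpha)/S(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* By Lemma 1, $\alpha^*$ decreases continuously to zero with $\sigma$. Hence $b(\alpha^*)\to0$, and the claim follows from
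$$\sigma^2W(\alpha^*)=\frac{\lambda_1\rho^2}{(\lambda_1+\alpha^*)^3}\cdot\frac{\alpha^*W(\alpha^*)}{S(\alpha^*)}.\qquad∎$$

**Theorem 1.** *Let $\omega$ be an envelope.*

*(i) If $\sup_jj\omega_j<\infty$, then PRO is regularizing for every $A\in\mathcal A(\omega)$.*

*(ii) If $\sup_jj\omega_j=\infty$, there are $A\in\mathcal A(\omega)$ and $\sigma_k\to0$ such that, for every $f\ne0$, both $\|f^\eta_{\alpha^*}-f\|$ and $\|f^\eta_{\alpha_p}-f\|$ tend to infinity almost surely along $(\sigma_k)$.*

*Proof.* Part (i). For $a=1$, inequality (4) gives $\alpha W\le CS^{1/3}$. Thus $\alpha W/S\le CS^{-2/3}\to0$, and Proposition 1 applies.

Part (ii). We construct the singular values in blocks, starting from $n_0=1$ and $s_1=t_0=\omega_1$. Given $s_j$ for $j\le n_{k-1}$, put
$$c_k=2+\sum_{j\le n_{k-1}}\lambda_j^{-1},\qquad L_k=kc_k.$$
There are arbitrarily large integers $n_k$ with $n_k\omega_{n_k}\ge L_k^3$. Take one so large that $t_k=L_k^3/n_k$ and $\alpha_k=L_kt_k$ satisfy
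$$n_k\ge(k+1)n_{k-1},\qquad\alpha_k\le1/k,\qquad n_kt_k^4\le\tfrac12n_{k-1}t_{k-1}^4.\tag{5}$$
Set $s_j=t_k$ for $n_{k-1}<j\le n_k$. Since $t_k<t_{k-1}$ and $t_k\le\omega_{n_k}$, this defines an operator in $\mathcal A(\omega)$. Let $\sigma_k^2=t_k$.

We first locate the parameters. By (5),
$$\sum_{j>n_{k-1}}\lambda_j^2\le2n_kt_k^4=2\alpha_k^3.$$
As $S_j(\alpha)\le\min\{\lambda_j^{-1},\lambda_j^2/\alpha^3\}$, we obtain $S(\alpha_k)\le c_k$. Therefore
$$\Phi(\alpha_k)\ge\frac{k\sigma_k^2}{(\lambda_1+1)^3}.$$
For each $f\ne0$, (2) now shows that $\alpha^*\le\alpha_k$ and $\alpha_p\le\alpha_k$ for all large $k$.

Next let $Z_k=\sum_{n_{k-1}<j\le n_k}z_j^2$. This sum has at least $n_k/2$ terms, so Chebyshev's inequality gives $\mathbb P(Z_k<n_k/4)\le16/n_k$. These probabilities are summable. Since $t_k^2\le\alpha_k$, almost surely for all large $k$ and all $\alpha\le\alpha_k$,
$$\|R_\alpha\eta\|^2\ge\frac{\sigma_k^2t_k^2}{4\alpha_k^2}Z_k=\frac{L_kZ_k}{4n_k}\ge\frac{L_k}{16}.$$
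For these $\alpha$, the error is at least $\sqrt{L_k}/4-\|f\|$, which tends to infinity. ∎

The threshold can be expressed through the smoothness of a kernel. We use Rudin–Shapiro signs, a classical tool for showing that Bernstein's theorem on absolutely convergent Fourier series is sharp.

**Corollary 1.** *PRO is regularizing for every injective integral operator on $L^2(0,1)$ whose square integrable kernel satisfies $|\varphi(x,t)-\varphi(x',t)|\le C|x-x'|^{1/2}$. In contrast, the divergence in Theorem 1(ii) occurs for a periodic convolution whose kernel is Hölder continuous of every order below $1/2$.*

*Proof.* Freezing $x$ on each of $j$ equal subintervals gives an approximation of rank at most $j$, with squared Hilbert–Schmidt error $O(1/j)$. Hence $js_{2j}^2\le\sum_{i>j}s_i^2=O(1/j)$, and Theorem 1(i) applies.

For the second claim, use the construction above with $\omega_j=(1+\log j)/j$. Since $j\omega_j\to\infty$, all $n_k$ can be taken odd, and then $s_{2l}=s_{2l+1}$. By [11], there are signs $\epsilon_l$ such that $|\sum_{l=1}^N\epsilon_le^{2\pi ilx}|\le5\sqrt N$ for all $N$ and $x$. Convolution with
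$$\varphi(x)=s_1+2\sum_{l\ge1}\epsilon_ls_{2l}\cos(2\pi lx)$$
has the required singular values.

Let $\varphi_m$ be the part of this sum with $2^m\le l<2^{m+1}$. Summation by parts gives $\|\varphi_m\|_\infty\le C(m+1)2^{-m/2}$. Bernstein's inequality gives $\|\varphi_m'\|_\infty\le C2^m\|\varphi_m\|_\infty$. So the $C^\beta$ norm of $\varphi_m$ is $O((m+1)2^{m(\beta-1/2)})$, which is summable for $\beta<1/2$. ∎

**Remark 1.** If $s_j\asymp j^{-a}$ with $a>1/2$, then $W\asymp S\asymp\alpha^{-1-1/(2a)}$, and PRO is regularizing by Proposition 1. For general $A$, the rule can be repaired without further information by taking $\tilde\alpha=\max\{\alpha^*,\lambda_1\sigma/\rho\}$. Indeed, $\tilde\alpha\to0$ and $\sigma^2W(\tilde\alpha)\le(\rho/\lambda_1)^2\tilde\alpha^2W(\tilde\alpha)\to0$.

### 3.2 Discrete problems at fixed SNR

The experiments in [1] use $n$ data and fix the SNR $\xi=20\log_{10}(\rho/\delta)$, where $\delta=\sigma\sqrt n$. In this regime the propagated noise of PRO cannot blow up, which helps to explain the stability observed there.

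**Proposition 2.** *If $A$ has rank at most $n$, then*
$$\sigma^2W(\alpha^*)\le\delta\rho/\lambda_1\le10^{-\xi/20}\|f\|^2.$$

*Proof.* The Cauchy–Schwarz inequality gives $W^2\le S\sum_j(\lambda_j+\alpha)^{-1}\le nS/\alpha$. By (2), $\sigma^2S(\alpha^*)/\alpha^*\le\rho^2/\lambda_1^2$. Together these prove the first inequality. The second follows from $\rho^2\le\lambda_1\|f\|^2$. ∎

The counterexample attains the first bound in the limit. Its *truncation* of size $n$ is the problem with matrix $\operatorname{diag}(s_1,\dots,s_n)$ and data $y=(y_1,\dots,y_n)$. We consider all three procedures of [1]:

- PRO with the exact norm of the truncated data;
- PRO with $\rho^2$ replaced by $\|y\|^2-n\sigma^2$;
- I-PRO, which obtains $\alpha^{(l+1)}$ by minimizing $T$ with $\sigma^2$ replaced by $\|r\|^2/n$ and $\rho^2$ by $\|y\|^2-\|r\|^2$, where $r=(I-X_{\alpha^{(l)}})y$.

**Theorem 2.** *Let $A$ be the operator constructed in Theorem 1(ii). Fix $f\ne0$, $\delta>0$ and $\alpha^{(0)}>0$, and consider the truncation of size $n_k$ with $\sigma=\delta/\sqrt{n_k}$. Let $\hat\alpha$ be either PRO parameter, an I-PRO iterate with $l\ge2$, or the limit of these iterates. Then, as $k\to\infty$,*
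$$\|f^\eta_{\hat\alpha}-f\|^2\to\delta\rho/\lambda_1\quad\text{in probability}.$$

*Proof.* Write $n=n_k$ and $t=t_k$, and let $S^{[n]}$ and $\Phi^{[n]}$ belong to the truncation. Limits of random quantities are in probability. We have $t\to0$, $n_{k-1}/n\to0$ and $c_k/(nt)\to0$. So for each fixed $x>0$,
$$S^{[n]}(xt)=(1+o(1))\frac{nt}{x^3},\qquad n\Phi^{[n]}(xt)\to\frac{x^4}{\lambda_1^3},\qquad\|R_{xt}\eta\|^2\to\frac{\delta^2}{x^2}.\tag{6}$$
In the last limit, block $k$ contributes $\sigma^2Z_k/(x+t)^2$. The earlier blocks contribute at most $\sigma^2c_k\to0$ in expectation.

Each minimization solves an equation $n\Phi^{[n]}(\alpha)=H/\lambda_1$, where $H$ is the exact or estimated value of $n\sigma^2/\rho^2$. By (6) and monotonicity,
$$H\to H_0\in(0,\infty)\quad\text{implies}\quad\alpha/t\to(\lambda_1^2H_0)^{1/4}.\tag{7}$$
Since $\|y\|^2\to\rho^2+\delta^2$, both versions of PRO have $H_0=\delta^2/\rho^2$. Thus $\hat\alpha/t\to x_*:=(\lambda_1\delta/\rho)^{1/2}$.

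For I-PRO, $H$ is the nondecreasing function
$$H(\alpha)=\frac{\|r_\alpha\|^2}{\|y\|^2-\|r_\alpha\|^2},\qquad r_\alpha=(I-X_\alpha)g+\eta-X_\alpha\eta,$$
where all vectors are truncated. At the fixed value $\alpha^{(0)}$ we have $\|r_{\alpha^{(0)}}\|^2\to B(\alpha^{(0)})+\delta^2$, and $B(\alpha^{(0)})<\rho^2$. By (7), $\alpha^{(1)}/t$ tends to some $x_1\in(0,\infty)$.

At $\alpha=xt$ we have $(I-X_\alpha)g\to0$ and
$$\mathbb E\|X_\alpha\eta\|^2\le\sigma^2(n_{k-1}+nt^2/x^2)\to0.$$
Hence $H(xt)\to\delta^2/\rho^2$. Take a compact interval in $(0,\infty)$ with $x_1$ and $x_*$ in its interior. In the variable $x=\alpha/t$, the update map is monotone and tends to $x_*$ at both endpoints. It therefore tends to $x_*$ uniformly on the interval, and maps the interval into itself with probability tending to one. This gives $\sup_{l\ge2}|\alpha^{(l)}/t-x_*|\to0$.

In every case, (6) and monotonicity yield $\|R_{\hat\alpha}\eta\|^2\to\delta^2/x_*^2=\delta\rho/\lambda_1$. The rest of the error has squared norm at most $b(\hat\alpha)+\sum_{j>n}f_j^2\to0$. ∎

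For example, if $f=v_1$ and $\xi=20$ dB, the relative error tends to $10^{-1/2}\approx32\%$. The error of the simple choice $\alpha=\sigma$ tends to zero on the same problems.

### 3.3 Convergence rates

For $a>1/2$ and $0\le\mu\le1$, let $\mathcal P(a,\mu)$ be the set of pairs $(A,f)$, of finite or infinite rank, with
$$s_1=1,\qquad s_j\le j^{-a},\qquad f=(A^*A)^\mu w,\qquad\|w\|\le1,\qquad\rho\ge1/2.$$
In statements about this class, constants depend only on $a$ and $\mu$.

**Theorem 3.** *As $\sigma\to0$,*
$$\sup_{\mathcal P(a,\mu)}e(\alpha^*)\asymp\sigma^{\frac{8a\mu}{4a+1}}+\sigma^{\frac{4(a-1)}{4a-1}}.$$

*Proof.* Upper bound. For $\alpha\le1$,
$$\alpha S\le D\le\sum_j\min\{1,j^{-4a}\alpha^{-2}\}\le C\alpha^{-1/(2a)}.$$
Lemma 1 therefore gives $\sigma^2\le\alpha^*\le C\sigma^{4a/(4a+1)}$ for small $\sigma$. The estimate $b(\alpha)\le\alpha^{2\mu}$ produces the first term. By (2), $\sigma^2S(\alpha^*)\le\alpha^*$. Since $\theta<1/2$, (4) gives
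$$\sigma^2W(\alpha^*)\le C\sigma^{2-2\theta}(\alpha^*)^{4\theta-2}\le C\sigma^{6\theta-2},$$
and $6\theta-2=4(a-1)/(4a-1)$.

Lower bound. First take $s_j=j^{-a}$. The eigenvalues in $[\alpha/2,\alpha]$ give $S\ge c\alpha^{-1-1/(2a)}$ for small $\alpha$, so $\alpha^*\ge c\sigma^{4a/(4a+1)}$. Choose $j$ with $\lambda_j\asymp\sigma^{4a/(4a+1)}$, and let $f=(v_1+\lambda_j^\mu v_j)/\sqrt2$. Then $b(\alpha^*)\ge c\lambda_j^{2\mu}$, which gives the first term.

Next take the $n\times n$ matrix $\operatorname{diag}(1,n^{-a},\dots,n^{-a})$ with $n=\lceil\sigma^{-6/(4a-1)}\rceil$, and $f=v_1$. Here $\sum_{j\ge2}\lambda_j^2\le\sigma^6$, so $S(16\sigma^2)\le2$. For $\sigma\le1/4$ this yields $\Phi(16\sigma^2)\ge\sigma^2$, and hence $\alpha^*\le16\sigma^2$. As $n^{-2a}\le\sigma^2$,
$$\sigma^2W(\alpha^*)\ge\frac{(n-1)n^{-2a}}{17^2\sigma^2}\ge c\sigma^{6\theta-2}.\qquad∎$$

**Remark 2.** On this class $W\le C\alpha^{-1-1/(2a)}$, so an a priori choice attains the usual rate $\sigma^{8a\mu/(4a\mu+2a+1)}$. The worst-case rate of PRO is strictly worse for every $\mu\in(0,1]$.

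## 4 Rules with nearly minimal predictive risk

Call a family of random parameters $\hat\alpha(\sigma)>0$ *efficient at $f$* if the ratio $\|Af^\eta_{\hat\alpha}-g\|^2/\min_\alpha p(\alpha)$ is bounded in probability as $\sigma\to0$. The parameters may depend on the data and on $f$. For instance, $\alpha_p$ is efficient by Markov's inequality, and UPRE is efficient by Kneip's bound [6], [8, Section 2.2].

### 4.1 A spectral dichotomy

For $\mu\ge0$, let $\mathcal X_\mu$ be the set of nonzero elements in the range of $(A^*A)^\mu$, and define
$$K_\mu(A)=\sup_j\lambda_j^{2\mu+1}\frac{W(\lambda_j)}{D(\lambda_j)}.$$
As in [3], we use the balanced parameter $\bar\alpha$ defined by $B(\bar\alpha)=\sigma^2D(\bar\alpha)$. It is unique and tends to zero with $\sigma$. By monotonicity, $\min p\ge B(\bar\alpha)$.

**Lemma 3.** *If $K_\mu(A)<\infty$ and $f\in\mathcal X_\mu$, then $\sigma^2W(\bar\alpha)\to0$ as $\sigma\to0$.*

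*Proof.* Write $f=(A^*A)^\mu w$. Then
$$\sigma^2W(\bar\alpha)=\sum_jw_j^2h_j(\bar\alpha),\qquad h_j(\alpha)=\frac{\lambda_j^{2\mu+1}\alpha^2W(\alpha)}{(\lambda_j+\alpha)^2D(\alpha)}.$$
Each $h_j$ tends to zero with $\alpha$. By dominated convergence, it suffices to prove $h_j\le K_\mu(A)$.

For $\alpha\le\lambda_j$, this holds because $\alpha^2W/D$ is increasing. For $\alpha\ge\lambda_j$, it holds because $W/D$ is nonincreasing. Indeed, $W/D$ is the mean of $1/\lambda_i$ under weights proportional to $\lambda_i^2/(\lambda_i+\alpha)^2$. Its derivative is $-2$ times the covariance of $1/\lambda_i$ and $1/(\lambda_i+\alpha)$ under these weights. This covariance is nonnegative, since both quantities decrease in $\lambda_i$. ∎

For the positive result we use Lepskii's principle [7] in the data space:
$$\alpha_L=\max\big\{\alpha\in(0,\lambda_1]:\ \|(X_\beta-X_\alpha)y\|\le3\sigma\sqrt{D(\beta)}\ \text{ for all }0<\beta\le\alpha\big\}.$$
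We put $\alpha_L=\lambda_1$ if the set is empty. This rule uses only $A$, $y$ and $\sigma$.

**Theorem 4.** *Let $A$ have infinite rank, and let $\mu\ge0$.*

*(i) If $K_\mu(A)<\infty$, then at every $f\in\mathcal X_\mu$ the rule $\alpha_L$ is efficient and $f^\eta_{\alpha_L}\to f$ in probability.*

*(ii) If $K_\mu(A)=\infty$, there are $f\in\mathcal X_\mu$ and noise levels $\sigma_k\to0$ such that, almost surely for all large $k$, every $\alpha>0$ satisfies*
$$\|f^\eta_\alpha-f\|^2\ge\frac k{36}\qquad\text{or}\qquad\|Af^\eta_\alpha-g\|^2\ge\frac k{36}\min p.\tag{8}$$
*In particular, the reconstruction error of every rule that is efficient at $f$ tends to infinity in probability along $(\sigma_k)$.*

*Proof.* Part (i). Let $\sigma$ be so small that $\bar\alpha\le\lambda_1$. Define $\beta_i$ by $D(\beta_i)=2^iD(\bar\alpha)$ for $i\ge0$. By (1) and Chebyshev's inequality, the bounds $\|X_{\beta_i}\eta\|^2\le2\sigma^2D(\beta_i)$ hold for all $i$ with probability at least $1-4/D(\bar\alpha)$, which tends to one. On this event, monotonicity gives
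$$\|X_\beta\eta\|\le2\sigma\sqrt{D(\beta)}\qquad\text{for all }\beta\le\bar\alpha.$$
For such $\beta$, comparison of singular coefficients yields
$$\|(X_\beta-X_{\bar\alpha})y\|\le\sqrt{B(\bar\alpha)}+\|X_\beta\eta\|\le3\sigma\sqrt{D(\beta)}.$$
Thus $\alpha_L\ge\bar\alpha$, and
$$\|X_{\alpha_L}y-g\|\le\|(X_{\alpha_L}-X_{\bar\alpha})y\|+\|X_{\bar\alpha}y-g\|\le6\sqrt{B(\bar\alpha)}.$$
This proves efficiency. It also gives $\sqrt{B(\alpha_L)}\le8\sqrt{B(\bar\alpha)}\to0$, so $\alpha_L$ and $b(\alpha_L)$ tend to zero in probability. Finally, $\|R_{\alpha_L}\eta\|\le\|R_{\bar\alpha}\eta\|$ on the same event, and the right side tends to zero in mean square by Lemma 3.

Part (ii). Choose indices $j_1<j_2<\cdots$ such that the eigenvalues $\Lambda_k=\lambda_{j_k}$ satisfy
$$\Lambda_k^{2\mu+1}\frac{W(\Lambda_k)}{D(\Lambda_k)}\ge2^{k+2}k^3,\qquad\Lambda_{k+1}\le\frac{\Lambda_k}k.\tag{9}$$
Put
$$f=\sum_k2^{-k/2}\Lambda_k^\mu v_{j_k},\qquad B_k=B(\Lambda_k),\qquad\sigma_k^2=\frac{B_k}{k^2D(\Lambda_k)}.$$
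Then $f\in\mathcal X_\mu$, $\sigma_k\to0$ and $B_k\ge2^{-k-2}\Lambda_k^{2\mu+1}$. By (9), $\sigma_k^2W(\Lambda_k)\ge k$.

To bound $\min p$, take $\alpha=\Lambda_k/\sqrt k$. For $\lambda\ge\Lambda_k$,
$$\frac{\alpha}{\lambda+\alpha}\le\frac2{\sqrt k}\cdot\frac{\Lambda_k}{\lambda+\Lambda_k}.$$
So the first $k$ components of $f$ contribute at most $4B_k/k$ to $B(\alpha)$. The others contribute at most $2^{-k}\Lambda_{k+1}^{2\mu+1}\le4B_k/k$. Also $D(\alpha)\le kD(\Lambda_k)$. Altogether,
$$\min p\le9B_k/k.\tag{10}$$

Markov's inequality gives $\mathbb P(\|X_{\Lambda_k}\eta\|^2>B_k/4)\le4/k^2$. By (1) and (9),
$$\mathbb P\big(\|R_{\Lambda_k}\eta\|^2<k/2\big)\le\frac2{\Lambda_kW(\Lambda_k)}\le2^{1-k}\lambda_1^{2\mu}.$$
Almost surely, neither event occurs for large $k$. For $\alpha\le\Lambda_k$ we then have $\|f^\eta_\alpha-f\|\ge\sqrt{k/2}-\|f\|$. For $\alpha\ge\Lambda_k$ we have
$$\|Af^\eta_\alpha-g\|\ge\sqrt{B_k}-\|X_{\Lambda_k}\eta\|\ge\tfrac12\sqrt{B_k}.$$
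Together with (10), this proves (8). ∎

**Remark 3.** Let $N(t)=\#\{j:\lambda_j\ge t\}$. Assumption 2 of [8] implies $\alpha^{-1}\int_0^\alpha N(t)\,dt\le CN(\alpha)$ for small $\alpha$. The left side bounds $\alpha W(\alpha)$, and $N\le4D$, so this assumption implies $K_0(A)<\infty$. Theorem 4 identifies how much spectral regularity is indispensable for convergence.

### 4.2 Thresholds for the singular values

We now determine which upper bounds on the singular values force $K_\mu(A)<\infty$. We also treat $\alpha_p$, the parameter that PRO is designed to approximate.

**Theorem 5.** *Let $\omega$ be an envelope and $\mu\ge0$, and consider the conditions*
$$\text{(a)}\ \ \sup_jj\omega_j<\infty,\qquad\qquad\text{(b)}\ \ \sup_jj^{2\mu+1}\omega_j^{8\mu}<\infty.$$

*(i) We have $K_\mu(A)<\infty$ for all $A\in\mathcal A(\omega)$ if and only if (b) holds.*

*(ii) We have $e(\alpha_p)\to0$ as $\sigma\to0$, for all $A\in\mathcal A(\omega)$ and $f\in\mathcal X_\mu$, if and only if both (a) and (b) hold.*

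*Proof.* Part (i). Assume (b), which forces $\mu>0$. If $\mu\ge1/2$, then $K_\mu(A)\le4\lambda_1^{2\mu-1}\sum_i\lambda_i$. If $\mu<1/2$, Lemma 2 applies with $a=(2\mu+1)/(8\mu)$, so that $\theta=1/2-\mu$. It gives $\alpha^{2\mu+1}W/D\le CD^{\theta-1}$, which is bounded for $\alpha\le\lambda_1$.

Suppose that (b) fails. Start with $n_0=1$ and $\lambda_1=\Lambda_0=\omega_1^2$. Given the first $n_{k-1}$ eigenvalues, choose $n=n_k\ge2(n_{k-1}+1)$ such that
$$n^{\mu+1/2}\omega_n^{4\mu}\ge k(n_{k-1}+3),\qquad\Lambda_k:=\sqrt n\,\omega_n^2\le\min\{\lambda_{n_{k-1}},\,\omega_{n_{k-1}+1}^2,\,\Lambda_{k-1}/2\}.$$
This is possible because $n\omega_n^2$ is bounded. Let $\lambda_{n_{k-1}+1}=\Lambda_k$, and let $\lambda_j=\omega_n^2$ for $n_{k-1}+1<j\le n$. This defines $A\in\mathcal A(\omega)$.

Block $l$ contributes at most $2\Lambda_l^2$ to $\sum_j\lambda_j^2$, so $D(\Lambda_k)\le n_{k-1}+3$. On the other hand,
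$$\Lambda_kW(\Lambda_k)\ge\frac n2\cdot\frac{\omega_n^2}{4\Lambda_k}=\frac{\sqrt n}8.$$
Hence $K_\mu(A)\ge k/8$ for every $k$.

Part (ii). Condition (a) is necessary by Theorem 1(ii). Condition (b) is necessary by part (i) and Theorem 4(ii), because $\alpha_p$ is efficient.

If both hold, Lemma 2 applies with $a=\max\{1,(2\mu+1)/(8\mu)\}$, so that $\theta=\max\{1/3,1/2-\mu\}$. Write $f=(A^*A)^\mu w$. Since $p'(\alpha_p)=0$, equations (3) and (4) give
$$\sigma^2W(\alpha_p)=\sum_jw_j^2\ell_j(\alpha_p),\qquad\ell_j(\alpha):=\lambda_j^{2\mu}\alpha S_j\frac WS\le C\lambda_j^{2\mu}\alpha^{3\theta-1}S_jS^{\theta-1}.$$
Each $\ell_j$ tends to zero with $\alpha$, because $3\theta\ge1$, $S_j\le1/\lambda_j$ and $S\to\infty$. Using $S\ge S_j$, we also get
$$\ell_j(\alpha)\le C\frac{\lambda_j^{2\mu+2\theta}\alpha^{3\theta-1}}{(\lambda_j+\alpha)^{3\theta}}\le C\lambda_j^{2\mu+2\theta-1}\le C\lambda_1^{2\mu+2\theta-1}.$$
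Since $\alpha_p\to0$, dominated convergence gives $\sigma^2W(\alpha_p)\to0$. Also $b(\alpha_p)\to0$. ∎

**Remark 4.** Condition (b) always fails for $\mu=0$. Thus there are operators with arbitrarily fast decaying singular values for which PRO converges at every nonzero solution, while every efficient rule diverges at one fixed solution. On these problems, any modification of PRO that makes it efficient destroys its convergence.

### 4.3 The predictive cost of a bounded error

For $\omega_j=j^{-a}$, condition (b) reads $\mu\ge1/(8a-2)$. Below this threshold, even a bounded reconstruction risk can cost a power of $\sigma$ in prediction. The constraint $e(\alpha)\le2$ below is very weak, since the zero reconstruction has risk at most one on $\mathcal P(a,\mu)$.

**Theorem 6.** *Let $a>1/2$ and $0\le\mu<1/(8a-2)$. As $\sigma\to0$,*
$$\sup_{\mathcal P(a,\mu)}\frac{\inf\{p(\alpha):e(\alpha)\le2\}}{\min_\alpha p(\alpha)}\asymp\sigma^{-\gamma},\qquad\gamma=\frac{2-4\mu(4a-1)}{6a-1+2\mu(2a-1)}.$$

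*Proof.* Put $m=2\mu+1\in[1,2)$. In terms of $\theta$, we have $\gamma=(4-4\theta-2m)/(2-2\theta+m\theta)$. On $\mathcal P(a,\mu)$,
$$b(\alpha)\le1,\qquad B(\alpha)\le\min\{\alpha/4,\alpha^m\}.$$

Upper bound. Write $\bar D=D(\bar\alpha)$. Since $B(1)\ge1/16$ and $D(1)\le C$, we have $\bar\alpha\le1$ and $\bar D\ge1/4$ for small $\sigma$. If $\sigma^2W(\bar\alpha)\le1$, then $e(\bar\alpha)\le2$ and the ratio is at most two.

Otherwise choose $\alpha>\bar\alpha$ with $\sigma^2W(\alpha)=1$, and put $M=B(\alpha)/B(\bar\alpha)$. Then
$$e(\alpha)\le2,\qquad p(\alpha)\le2M\min p,\qquad 1\le M\le(\alpha/\bar\alpha)^2.$$
At most $4\bar D$ eigenvalues exceed $\bar\alpha$, and each contributes at most $\alpha/4$ to $\alpha^2W(\alpha)$. The squares of the other eigenvalues sum to at most $4\bar\alpha^2\bar D$. Lemma 2 therefore gives
$$\frac{\alpha^2}{\sigma^2}=\alpha^2W(\alpha)\le\alpha\bar D+C\Big(\frac{\alpha^2\bar D}M\Big)^\theta.$$
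Because $\sigma^2\bar D=B(\bar\alpha)\le\alpha/4$, the first term on the right can be absorbed on the left. Thus $\alpha^{2-2\theta}\le C\sigma^2(\bar D/M)^\theta$. Combining this with $M\sigma^2\bar D=B(\alpha)\le\alpha^m$ yields
$$(M\sigma^2\bar D)^{2-2\theta}\le C\sigma^{2m}(\bar D/M)^{m\theta}.$$
As $2-2\theta\ge m\theta$ and $\bar D\ge1/4$, we conclude that $M\le C\sigma^{-\gamma}$.

Lower bound. Put
$$M=\sigma^{-\gamma},\qquad n=\lceil\sigma^{-(2+\gamma)/(2a)}\rceil,\qquad\lambda=n^{-2a},\qquad\Lambda=\tfrac14\sigma\sqrt{n\lambda}.$$
The value of $\gamma$ gives $m\big(1+(2+\gamma)\frac{2a-1}{4a}\big)=2-\gamma$. Hence $\lambda\asymp\sigma^2/M$ and $\Lambda^m\asymp\sigma^2M$. For small $\sigma$ we have $n>4$ and $\lambda\le\Lambda\le2^{-2a}$. So the pair
$$A=\operatorname{diag}(1,\sqrt\Lambda,\sqrt\lambda,\dots,\sqrt\lambda)\in\mathbb R^{n\times n},\qquad f=(v_1+\Lambda^\mu v_2)/\sqrt2$$
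belongs to $\mathcal P(a,\mu)$. For this pair,
$$p(\Lambda/\sqrt M)\le\Lambda^m/M+\sigma^2(2+16\lambda M/\sigma^2)\le C\sigma^2.$$
If $\alpha\le\Lambda$, then $\sigma^2W(\alpha)\ge4(n-2)/n>2$. Thus $e(\alpha)\le2$ forces $\alpha>\Lambda$, and then $p(\alpha)\ge B(\Lambda)\ge\Lambda^m/8\ge c\sigma^2M$. ∎

## 5 Conclusion

We have found two independent limits on choosing the Tikhonov parameter by predictive risk. The table lists which of the three rules converge in probability for all injective operators of infinite rank with $s_j=O(j^{-a})$ and all $f\in\mathcal X_\mu$.

| | $0\le\mu<1/(8a-2)$ | $\mu\ge1/(8a-2)$ |
|---|---|---|
| $a\ge1$ | PRO only | PRO, $\alpha_p$ and $\alpha_L$ |
| $1/2<a<1$ | none of the three | $\alpha_L$ only |

The failure of PRO in the bottom row is removed by the safeguard of Remark 1. The obstruction in the left column applies to every efficient rule, however the risk is estimated or bounded. Our results concern standard Tikhonov regularization with white noise. The thresholds for other filters, and general sufficient conditions for the convergence of I-PRO reconstructions, are not treated here.
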